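# Reselecting the Covariates to Be Balanced Can Make Adaptive Randomization Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive randomization with covariate selection (ARCS) repeatedly applies the Lasso to the accumulating outcomes and balances the selected covariates with a biased coin. If no influential covariate is missed, one expects false selections to cost only some efficiency. We show that they can destroy consistency. We consider the Mahalanobis version of ARCS, with known covariance and an unstandardized Lasso. For every sufficiently large initial stage, we construct a linear model with four bounded, uncorrelated covariates in which, with high probability, the influential covariates are always selected and the difference in means is nevertheless inconsistent. We then determine when a biased coin tolerates changes of its imbalance measure. For three or more features with a finite, nonsingular second moment matrix, root-$n$ balance holds under all sequences of quadratic measures if and only if the first absolute moments of the features define a Euclidean norm. Finally, for bounded features with known second moments, a linear coin retains root-$n$ consistency under every selection rule.

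## 1 Introduction

Covariate-adaptive randomization (CAR) assigns patients sequentially so that the treatment groups remain comparable. Many CAR procedures use the biased coin of Efron (1971) to favor the assignment with the smaller value of an imbalance measure (Pocock and Simon, 1975; Hu and Hu, 2012). When that measure is fixed, the balance of the covariates it contains is well understood. Ma et al. (2024) show that features with a finite moment of order greater than two have imbalance $o_p(\sqrt n)$, and Tao and Zhang (2026) obtain rates for a diverging number of features.

Since the influential covariates are often unknown, Zhang et al. (2022) and Guo et al. (2024) propose selecting them during the trial. The ARCS procedure of Guo et al. refits the Lasso after each batch. It then balances the selected covariates over all patients enrolled so far, so a newly selected covariate brings its past imbalance with it. Its theory proceeds through exact recovery of the influential set, after which the measure stops changing. Their simulations, however, show false positive rates near one quarter in some settings. It is therefore natural to ask whether false positives are harmless when every influential covariate is selected.

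Recent work on designs that learn leaves this question open. Zhang, Ma and Xin (2026) update a learned balancing score over a fixed number of stages, but restart the imbalance at each stage. Fang and Ma (2026) update the target allocation ratio, with fixed features and diminishing adaptation. Imbalance of order $n$ is known to occur under unequal allocation (Liu et al., 2025), but it concerns covariates left out of the design.

In this article, we show that false positives are not harmless, even with four covariates, equal allocation and a correctly specified model. Theorem 1 concerns the Mahalanobis version of ARCS, with known covariance and an unstandardized Lasso. For each sufficiently large initial stage, it gives a covariate distribution under which, with high probability, an influential covariate is selected at every step and acquires nearly the largest imbalance that the coin permits. The difference in means is then inconsistent. Under a fair coin, the same Lasso makes no selection error with high probability, so the false positives are created by the design itself.

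Theorem 2 shows that instability under switching is the rule. For a feature vector $\xi$ of dimension at least three with a finite, nonsingular second moment matrix, all sequences of quadratic imbalance measures preserve root-$n$ balance exactly when $u\mapsto E|u^\top\xi|$ is a Euclidean norm. Otherwise, $O(\log n)$ changes scheduled in advance produce imbalance of order $n$. Theorem 3 gives a remedy for bounded features with known second moments, which needs no control of false positives.

That switching among stable dynamics can be unstable is familiar in control theory (Liberzon, 2003). Our example also borrows the idea of instability through priorities from queueing networks (Lu and Kumar, 1991; Rybko and Stolyar, 1992).

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $e_j$ for the $j$th coordinate vector, and we set $\operatorname{sgn}0=0$. For an index set $J$, $x_J$ is a subvector and $\Sigma_J$ is a principal submatrix. The history of the first $i$ patients is $\mathcal F_i$. The *drift* of a process at step $i$ is the conditional mean of its increment given $\mathcal F_{i-1}$. Subtracting the accumulated drift leaves its *martingale part*. The positive constants $c,C$ may change between lines.

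## 2 Framework

Let $T_i\in\{0,1\}$ be the assignment of patient $i$, and put $Z_i=2T_i-1$. The covariates $X_i\in\mathbb R^p$ are independent copies of $X$, whose covariance $\Sigma$ is nonsingular. The outcomes satisfy

$$Y_i=\mu(T_i)+X_i^\top\beta^*+\varepsilon_i. \tag{2.1}$$

The errors are i.i.d. with mean zero and variance $\sigma_\varepsilon^2\in(0,\infty)$, and $\varepsilon_i$ is independent of $(\mathcal F_{i-1},X_i,T_i)$. The treatment effect $\tau=\mu(1)-\mu(0)$ is estimated by the difference in means $\hat\tau_n$. Define

$$\Delta_t=\sum_{i\le t}Z_i,\qquad D_t=\sum_{i\le t}Z_iX_i,\qquad \mathrm{Imb}_{t,J}=w_0\Delta_t^2+w_1D_{t,J}^\top\Sigma_J^{-1}D_{t,J},$$

where $w_0,w_1>0$. Given an even initial size $N_0$, a batch size $N$ and $\rho\in(1/2,1)$, the procedure ARCS-M (Guo et al., 2024, Section 2 and Special case 1) runs as follows.

1. Randomize the first $N_0$ patients within consecutive pairs.
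2. At each time $t=N_0,N_0+N,\ldots$, and in each arm $a$ of current size $n_a$, minimize
$$\frac1{n_a}\sum_{i\le t:\,T_i=a}(Y_i-\mu-X_i^\top\beta)^2+\lambda_a(n_a)\|\beta\|_1$$
over $(\mu,\beta)$. For $t<i\le t+N$, let $J_i$ be the intersection of the two fitted supports.
3. With probability $\rho$, give patient $i$ the assignment that makes $\mathrm{Imb}_{i,J_i}$ smaller. Break ties with a fair coin.

With $\kappa=2\rho-1$, step 3 says that

$$E(Z_i\mid\mathcal F_{i-1},X_i)=-\kappa\operatorname{sgn}S_i,\qquad S_i=w_0\Delta_{i-1}+w_1D_{i-1,J_i}^\top\Sigma_{J_i}^{-1}X_{i,J_i}. \tag{2.2}$$

## 3 Theoretical results

### 3.1 Inconsistency of ARCS

**Assumption 1.** The errors are Gaussian. The penalties are deterministic and satisfy
$$\sigma_\varepsilon b\sqrt{(\log k)/k}\le\lambda_a(k)\le\bar\lambda<\infty\quad\text{for all }a,k,\qquad\text{where }b^2=\max_jEX_{ij}^2.$$

This allows penalties of the usual order $\sqrt{(\log n_a)/n_a}$, as well as larger ones.

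**Theorem 1 (Inconsistency).** *Fix $\rho,w_0,w_1,N$ and $\eta\in(0,1)$. For every sufficiently large even $N_0$, there is a distribution of $X\in\mathbb R^4$, with finite support and nonsingular diagonal covariance, that has the following properties. Suppose Assumption 1 holds and $\beta^*=(\beta,0,0,\beta)^\top$ with $\beta\ge5\bar\lambda/(1-\rho)$.*

*(a) Under ARCS-M, with probability at least $1-\eta$, we have $\{1,4\}\subset J_i$ for all $i>N_0$, and*
$$\liminf_{n\to\infty}\frac{|D_{n,1}|}{n}\ge(1-\eta)\kappa E|X_{i1}|,\qquad \liminf_{n\to\infty}|\hat\tau_n-\tau|\ge2(1-\eta)\kappa\beta E|X_{i1}|.$$

*(b) If step 3 is replaced by a fair coin, then with probability at least $1-\eta$, we have $J_i=\{1,4\}$ for all $i>N_0$.*

The model and $N_0$ stay fixed as $n\to\infty$. By the martingale strong law, any design whose assignment probabilities eventually lie in $[1-\rho,\rho]$ has $\limsup_n|D_{n,1}|/n\le\kappa E|X_{i1}|$. Thus ARCS-M does almost as badly as a design that tries to unbalance this covariate.

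**The distribution.** Choose $\theta>0$ so small that, with $\omega=(2\theta-3\theta^2)^{1/2}$,
$$\chi:=2\theta+\omega\le\eta/12.$$
Put $e=e_1+e_2+e_3$, $\gamma_0=-\omega e$, and $\gamma_l=e_l-\theta e$ for $l=1,2,3$. Write $K=N_0$, and set
$$(B_1,B_2,B_3)=(K^{0.9},K^{0.5},K^{0.1}),\qquad v=K^{0.1}.$$
Let $X=(U_1,vU_2,vU_3,U_4)^\top$, where $U$ has the following distribution.

| Values of $U$ | Probability of each value |
|---|---|
| $\pm\gamma_0,\ldots,\pm\gamma_3$ (the *ordinary* values) | $1/16$ |
| $\pm B_le_l$, $l=1,2,3$ (the *rare* values) | $\theta/(16B_l)$ |
| $e_4$ | $1/8$ |
| $0$ | the remainder |

Since $\sum_{k=0}^3\gamma_k\gamma_k^\top=\operatorname{diag}(1,1,1,0)$, the coordinates of $U$ are uncorrelated. Their variances are $\sigma_l^2=(1+\theta B_l)/8$ for $l\le3$ and $\sigma_4^2=7/64$. Also $E|U_1|=(1+\chi)/8$.

Three effects combine in this example. First, the sign of each of $U_1,U_2,U_3$ is negatively correlated with the other two. Removing one unit of positive imbalance from one of them adds almost one unit to each of the others. Second, the variances make the coin serve covariate 3 before covariate 2, and covariate 2 before covariate 1. Third, shrinkage of $\hat\beta_4$ makes the Lasso select a null covariate whenever its arm means are far enough from zero. The two null covariates therefore keep returning each other to the selected set, and every step spent on them unbalances covariate 1 further.

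**Remark 1.** Guo et al. derive their balance and precision theorems from exact recovery. Their Proposition 1 states recovery for a thresholded Lasso, under a condition imposed on the two realized arms, whereas their algorithm uses the supports without thresholding. Theorem 1 shows that their conclusions do not hold for that algorithm merely because the covariates are bounded and uncorrelated and the signals are strong.

**Remark 2.** The failure cannot occur if $EX=0$ and every $E(X\mid X_J)$ is linear, as for centered Gaussian covariates. In that case $E(d^\top\Sigma^{-1}X\mid X_J)=d_J^\top\Sigma_J^{-1}X_J$ for every vector $d$. By (2.2), the drift of $\mathrm{Imb}_{i,\{1,\ldots,p\}}$ is then $w_0+w_1p-2\kappa E(|S_i|\mid\mathcal F_{i-1})$. Its expectation is therefore $O(n)$ under every selection rule.

### 3.2 Stability under Changing Imbalance Measures

Let $\xi_i=\phi(X_i)\in\mathbb R^q$ be features for which $\Gamma=E\xi\xi^\top$ is finite and nonsingular, and put $\Lambda_t=\sum_{i\le t}Z_i\xi_i$. A *switching design* applies the biased coin at step $i$ to the measure $\Lambda^\top A_i\Lambda$, where $A_i$ is positive semidefinite and $\mathcal F_{i-1}$-measurable. Thus

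$$E(Z_i\mid\mathcal F_{i-1},X_i)=-\kappa\operatorname{sgn}(\Lambda_{i-1}^\top A_i\xi_i).$$

This covers selecting features, reweighting them, and balancing a score $u^\top\xi$, for which $A_i=uu^\top$. The choice $A_i=0$ gives a fair coin. Define the norm $h(u)=E|u^\top\xi|$. We call it *Euclidean* if $h(u)^2=u^\top Gu$ for some positive definite $G$.

**Theorem 2 (Characterization of stability).**

*(a) If $h$ is Euclidean, then every switching design satisfies $E(\Lambda_n^\top G^{-1}\Lambda_n)\le nE(\xi^\top G^{-1}\xi)$. The right side is the value under complete randomization.*

*(b) If $q\ge3$ and $h$ is not Euclidean, there are vectors $u_1,\ldots,u_k$ with the following property. For every $\eta>0$ there are $c>0$ and, for each $n$, a deterministic sequence $A_1,\ldots,A_n\in\{0,u_1u_1^\top,\ldots,u_ku_k^\top\}$ with $O(\log n)$ changes, such that*
$$\liminf_{n\to\infty}P(\|\Lambda_n\|\ge cn)\ge1-\eta.$$

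Centered elliptical features fall under (a). Part (b) shows that neither making changes rare nor choosing them independently of the data is enough for stability.

**Remark 3.** If $q\ge3$ and one feature is constant, case (b) always applies. Indeed, let $V$ be a nonconstant feature minus its mean. The negative part of $1+tV$ is at most $t^2V^2\mathbf 1\{|tV|>1\}$, so $E|1+tV|=1+o(t^2)$ as $t\to0$. No Euclidean norm behaves in this way. This is consistent with Remark 2, because the scores in (b) are arbitrary linear combinations of the features.

### 3.3 Treatment Effect Estimation with a Linear Coin

The drift of the biased coin depends on $h$. A coin that is linear in the features has a drift that depends only on $\Gamma$. Rules of this kind are used with fixed features by Alweiss et al. (2021), Zhang (2026), and Fang and Ma (2026). We show that, in Mahalanobis form, such a rule tolerates arbitrary reselection.

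Suppose $\Gamma$ is known and $\|\Gamma^{-1/2}\xi\|\le R$ almost surely. At step $i$, choose any $\mathcal F_{i-1}$-measurable set $I=I_i\subset\{1,\ldots,q\}$, and assign the patient so that

$$E(Z_i\mid\mathcal F_{i-1},X_i)=-\frac{\kappa}{R}\cdot\frac{\Lambda_{i-1,I}^\top\Gamma_I^{-1}\xi_{i,I}}{1+(\Lambda_{i-1,I}^\top\Gamma_I^{-1}\Lambda_{i-1,I})^{1/2}}. \tag{3.1}$$

The empty set gives a fair coin. By the Cauchy–Schwarz inequality, the assignment probabilities lie in $[1-\rho,\rho]$.

**Theorem 3 (Precision without selection consistency).** *Use (3.1), with the distribution and the features fixed as $n\to\infty$.*

*(a) For every selection rule and every square-integrable $f$,*
$$E\Big\{\sum_{i\le n}Z_if(X_i)\Big\}^2\le(q+1)\,n\,Ef(X)^2.$$
*In particular, $\hat\tau_n-\tau=O_p(n^{-1/2})$ under (2.1).*

*(b) Assume (2.1), and suppose that $1$ and $X^\top\beta^*$ are linear combinations of the features in a set $I^*$. If*
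$$P(I^*\subset I_i\text{ for all }n-\ell_n<i\le n)\to1$$
*for some integers $\ell_n\le n$ with $\ell_n/\sqrt n\to\infty$, then $\sqrt n(\hat\tau_n-\tau)\xrightarrow{d}N(0,4\sigma_\varepsilon^2)$.*

The limit in (b) is the optimal precision of Guo et al. (2024, Theorem 2). False positives are unrestricted, and the influential features need only be selected for a vanishing final fraction of the trial.

## 4 Conclusion

Selecting every influential covariate does not guarantee that it will be balanced. False positives and the biased coin can sustain each other indefinitely, and with three or more features the coin is stable under arbitrary switching only when $h$ is Euclidean. For bounded features with known second moments, the linear coin removes the problem.

The distribution in Theorem 1 depends on $N_0$, has rare large values, and uses covariates on different scales. The theorem does not address a standardized or cross-validated Lasso, the pairwise implementation of ARCS-M, or the variant that also balances covariances. How large the effect is in trials of realistic size remains to be studied.

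## Appendix A. Proof of the Main Results

### A.1 Proof of Theorem 1: inconsistency

Put $L_t=\sum_{i\le t}Z_iU_i$, with drift $d_i$ and martingale part $M_t$. For $l\le3$, we have $d_{il}=0$ during the initial stage. The score in (2.2) becomes

$$S_i=w_0\Delta_{i-1}+w_1\sum_{l\in J_i}L_{i-1,l}U_{il}/\sigma_l^2. \tag{A.1}$$

Set $v_1=v_4=1$ and $v_2=v_3=v$, and define
$$y_{t,j}=vL_{t,j}/t\quad(j=2,3),\qquad m_t=K^{0.94}+t-K\ge K^{-0.06}t\quad(t\ge K).$$
In Steps 1–4, each $o(\cdot)$ denotes a deterministic bound as $K\to\infty$, uniform over $t\ge K$. Constants depend only on $\theta,\rho,w_0,w_1,N$.

**Step 1: Random fluctuations.** Chow's (1960) inequality states that a martingale $W$ with $W_0=0$ and $E(W_i-W_{i-1})^2\le s^2$ satisfies
$$P(|W_t|\ge c_t\text{ for some }t)\le s^2\sum_tc_t^{-2}$$
for positive nondecreasing $c_t$. Taking $c_t=sK^{-0.49}\max(t,K)$ gives

$$P(|W_t|\le sK^{-0.49}t\text{ for all }t\ge K)\ge1-2K^{-0.02}. \tag{A.2}$$

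Under either design in the theorem, with probability tending to one, the following hold for all $t\ge K$.

- **(E1)** For $l\le3$, both $\sum_{i\le t}U_{il}$ and $M_{t,l}$ are $o(t/v_l)$.
- **(E2)** For distinct $k,l\le3$, the sum $\sum_{i\le t}U_{ik}U_{il}$ and the martingale part of $\sum_{i\le t}Z_iU_{ik}U_{il}$ are $o(t/v)$. So is the martingale part of $\Delta_t$.
- **(E3)** For each of the sets $\{\pm B_le_l\}$ and $\{e_4\}$, the number of $i\le t$ with $U_i$ in the set is $1+o(1)$ times its expectation. The number in each arm is at least $(1-\rho)/2-o(1)$ times that expectation.
- **(E4)** We have $|L_{K,1}|\ge K^{0.94}$ and $M_{t,1}-M_{K,1}=o(m_t)$.
- **(E5)** For each arm $a$, and for $x_i=1$ or $x_i=X_{il}$ with $l\le4$,
$$\sum_{i\le t}\mathbf 1\{T_i=a\}x_i\varepsilon_i=o(\sigma_\varepsilon b\sqrt{t\log t}).$$

For (E1) and (E2), apply (A.2) with $s=CB_l^{1/2}$ and $s=1$, respectively. For (E3), apply it with $s=B_l^{-1/2}$ for the rare values and $s=1$ for $e_4$. The accumulated drift of a count within one arm is at least the probability of the set times $K/4+(1-\rho)(t-K)$, and this factor is at least $(1-\rho)t/2$.

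For (E4), symmetry shows that $L_{K,1}$ is a sum of $K$ independent copies of $U_1$. Its standard deviation is of order $K^{0.95}$ and its terms are bounded by $K^{0.9}$, so the central limit theorem gives the first claim. For the second, Chow's inequality with boundary $K^{-0.01}m_t$ has failure probability at most $CK^{0.9+0.02-0.94}\to0$.

For (E5), note that (E3) implies $\sum_{i\le T}x_i^2\le2b^2T$ for $T\ge K$. Take $T=2^k$. By the Gaussian exponential supermartingale, the probability that this bound holds while the sum in (E5) exceeds $\sigma_\varepsilon b\sqrt T k^{1/4}$ in absolute value by time $T$ is at most $2e^{-\sqrt k/4}$. Summing over $2^k\ge K$ gives the claim.

Interchanging the arm labels if necessary, assume from now on that $L_{K,1}>0$.

**Step 2: The drift under ARCS-M.** Say that $j\in\{1,2,3\}$ *governs* step $i$ if $\operatorname{sgn}S_i=\operatorname{sgn}U_{ij}$ for all eight ordinary values of $U_i$. This property is $\mathcal F_{i-1}$-measurable. Put $\nu=\kappa/8$.

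If $j$ governs, the ordinary values contribute $-\nu(1+\theta+\omega)$ to $d_{ij}$. They contribute $\nu(1-\theta-\omega)$ to $d_{il}$ for the other two indices $l\le3$. The rare values contribute at most $\nu\theta$ in absolute value. Hence

$$|d_{ij}+\nu|\le\nu\chi,\qquad |d_{il}-\nu|\le\nu\chi\quad(l\le3,\ l\ne j). \tag{A.3}$$

For distinct $k,l\le3$, the product $U_kU_l$ is even and vanishes outside the ordinary values. Thus $\sum Z_iU_{ik}U_{il}$ has zero drift at a governed step.

The ordinary values also contribute nothing to the drift of $\Delta$ at such a step. The value $0$ has probability at least $3(1-\theta)/8$ and gives $S_i=w_0\Delta_{i-1}$. The remaining values have total probability at most $(1+3\theta)/8$. Therefore, when $\Delta_{i-1}\ne0$, its drift points toward zero and has size at least $\kappa/8$.

Let $\mathcal A_t$ be the event that every step in $(K,t]$ is governed. For small constants $c,c'>0$,
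$$E(e^{c|\Delta_t|};\mathcal A_t)\le(1-c')E(e^{c|\Delta_{t-1}|};\mathcal A_{t-1})+e^c.$$
Since $\Delta_K=0$, these expectations are bounded. By Markov's inequality and a union bound, the following also holds with probability tending to one.

- **(E6)** We have $|\Delta_t|\le t^{0.01}$ at every $t\ge K$ for which $\mathcal A_t$ occurs.

**Step 3: The selected set.** Assume (E1)–(E5), and suppose that at a fitting time $t$,

$$\Delta_t=o(t),\qquad |L_{t,l}|\le t,\qquad \sum_{i\le t}Z_iU_{ik}U_{il}=o(t/v)\qquad(k,l\le3,\ k\ne l). \tag{A.4}$$

We claim that both arms select covariates 1 and 4, and that for $j=2,3$,

$$\text{both arms select }j\text{ if }|y_{t,j}|\ge\tfrac32,\qquad\text{neither does if }|y_{t,j}|\le\tfrac23. \tag{A.5}$$

Fix an arm, write $\lambda$ for its penalty, and let bars denote averages within it. Put $f=\overline{U_4}$. For distinct $k,l\le3$, (E1)–(E3) and (A.4) give
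$$|\overline{U_l}|\le2,\qquad \overline{U_l^2}\ge cB_l,\qquad \overline{U_kU_l}=o(1/v),\qquad \frac{1-\rho}8-o(1)\le f\le\frac14+o(1).$$
For $j=2,3$ they also give $v\overline{U_j}=\pm(1+o(1))y_{t,j}+o(1)$, with the sign determined by the arm.

Define $\delta_0=2(\mu(a)-\hat\mu)/\lambda$ and $\delta_l=2v_l(\beta_l^*-\hat\beta_l)/\lambda$. The residuals are $\varepsilon_i+(\lambda/2)(\delta_0+\sum_l\delta_lU_{il})$. By (E5), Assumption 1 and the identity $U_4U_l=0$ for $l\le3$, the Lasso optimality conditions read

$$\delta_0+f\delta_4+\sum_{l\le3}\overline{U_l}\,\delta_l=o(1),\qquad f(\delta_0+\delta_4)=z_4+o(1), \tag{A.6}$$

$$\overline{U_l}\,\delta_0+\overline{U_l^2}\,\delta_l+\sum_{k\le3,\,k\ne l}\overline{U_kU_l}\,\delta_k=\frac{z_l+o(1)}{v_l}\qquad(l=1,2,3). \tag{A.7}$$

Here $|z_l|\le1$, and $z_l=\operatorname{sgn}\hat\beta_l$ when $\hat\beta_l\ne0$.

Since $B_l\to\infty$, (A.7) gives $\delta_l=o(1+|\delta_0|)$ for $l=1,2,3$. Subtracting the equations in (A.6) then shows that $\delta_0$ is bounded and that
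$$(1-f)\delta_0=-z_4+o(1).$$
It follows that $\delta_1,\delta_2,\delta_3=o(1)$ and $|\delta_4|<10/(1-\rho)$. The lower bound on $\beta$ now gives $\hat\beta_1,\hat\beta_4>0$. In particular $z_4=1$, and so $1-o(1)\le|\delta_0|\le4/3+o(1)$.

For $j=2,3$, equation (A.7) becomes
$$z_j+2v^2\overline{U_j^2}\,\hat\beta_j/\lambda=v\overline{U_j}\,\delta_0+o(1).$$
The left side exceeds one in absolute value exactly when $\hat\beta_j\ne0$. This proves (A.5).

**Step 4: Induction over the patients.** Work on (E1)–(E6), with $K$ large. We prove the following for every $i>K$.

1. The set $J_i$ contains 1 and 4.
2. For $j=2,3$, we have $j\in J_i$ if $y_{i-1,j}\ge2$, and $j\notin J_i$ if $y_{i-1,j}\le1/2$.
3. The index $\max(J_i\setminus\{4\})$ governs step $i$.

Suppose these properties hold for $K<i\le t$, which is vacuous when $t=K$. By Step 2, (E1), (E2) and (E6), condition (A.4) holds at all times in $[K,t]$. We need two further bounds.

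First fix $j\in\{2,3\}$. Let $r$ be the last time in $[K,t]$ with $L_{r,j}>0$, or $r=K$ if there is none. At the steps $r+2,\ldots,t$, covariate $j$ is unselected, so its drift is positive by (A.3). Thus

$$L_{t,j}\ge\min(0,L_{K,j})-1+M_{t,j}-M_{r,j}\ge-o(t/v). \tag{A.8}$$

Next let $r$ be the last time in $[K,t]$ with $L_{r,2}+L_{r,3}\le4r/v$. Such a time exists by (E1). At each of the steps $r+2,\ldots,t$, a null covariate is selected, so 2 or 3 governs and $d_{i2}+d_{i3}\le2\nu\chi$. Hence
$$L_{t,2}+L_{t,3}\le5t/v+2\nu\chi(t-K).$$
On the other hand, every governed step has $d_{i1}+d_{i2}+d_{i3}\ge\nu(1-3\chi)$. By (E1), (E4) and $t/v=o(m_t)$,
$$L_{t,1}+L_{t,2}+L_{t,3}\ge K^{0.94}+\nu(1-3\chi)(t-K)-o(m_t).$$
Subtracting the two displays gives

$$L_{t,1}\ge\nu(1-6\chi)m_t. \tag{A.9}$$

The set $J_{t+1}$ was fitted at a time $t'\le t$ with $t-t'<N$, and
$$|y_{t,j}-y_{t',j}|\le vN(B_j+1)/K=o(1)\qquad(j=2,3).$$
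Step 3 and (A.8) therefore give properties 1 and 2 for $i=t+1$. In particular, a selected null covariate has $L_{t,j}>t/(2v)$.

For property 3, evaluate $S_{t+1}/t$ from (A.1) at an ordinary value. There $U_4=0$ and $\theta\le|U_l|\le1$ for $l\le3$. The terms have the following absolute sizes.

| Term | Lower bound | Upper bound |
|---|---|---|
| $\Delta$ | $0$ | $CK^{-0.99}$ |
| Covariate 1 | $cK^{-0.96}$ | $CK^{-0.9}$ |
| Covariate 2, if selected | $cK^{-0.6}$ | $CK^{-0.5}$ |
| Covariate 3, if selected | $cK^{-0.2}$ | $CK^{-0.1}$ |

The term with index $j=\max(J_{t+1}\setminus\{4\})$ exceeds all the others combined. Since $L_{t,j}>0$, its sign is that of $U_j$. Thus $j$ governs, and the induction is complete.

**Step 5: Conclusion.** Fix $K$ so large that the preceding steps apply and (E1)–(E6) have probability at least $1-\eta$. Now let $n\to\infty$. By (A.9),
$$\liminf_n L_{n,1}/n\ge\nu(1-6\chi)\ge(1-7\chi)\nu(1+\chi)\ge(1-\eta)\kappa E|X_{i1}|.$$

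By (A.1) and (E6), the drift of $L_{\cdot,4}$ points toward zero whenever $|L_{i-1,4}|>Ci^{0.01}$. Considering the last time this inequality fails, and using the martingale strong law, gives $L_{n,4}/n\to0$ almost surely on our event. Also $\Delta_n/n\to0$, and the mean error in each arm tends to zero. Therefore
$$\hat\tau_n-\tau-2\beta L_{n,1}/n\to0,$$
which proves (a).

Under a fair coin, the processes in (A.4) have no drift after time $K$. Then (E1) and (E2) give (A.4) and $|y_{t,j}|\le2/3$ for all $t\ge K$. Step 3 proves (b). ∎

### A.2 Proof of Theorem 2: characterization of stability

Put $g(u)=E\{\xi\operatorname{sgn}(u^\top\xi)\}$. This vector is bounded, is a subgradient of $h$ at $u$, and satisfies $u^\top g(u)=h(u)$. The drift of $\Lambda$ at step $i$ is $-\kappa g(A_i\Lambda_{i-1})$.

If $h$ is Euclidean, then $g(u)=Gu/h(u)$ for $u\ne0$. Hence $\Lambda^\top G^{-1}g(A\Lambda)\ge0$ for every positive semidefinite $A$. The drift of $\Lambda^\top G^{-1}\Lambda$ is therefore at most $E(\xi^\top G^{-1}\xi)$, which proves (a).

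For (b), define for $u\ne0$ the matrix
$$Q_u=\mathrm{Id}-g(u)u^\top/h(u),$$
which projects onto $u^\perp$ along $g(u)$. It describes the effect of balancing one score, and its coefficient also appears in Zhang, Ma and Xin (2026). We study products of these projections.

**Lemma 1.** *If $q\ge3$ and $h$ is not Euclidean, then some finite product of the matrices $Q_u$ has spectral radius greater than one.*

*Proof.* Let $\mathcal S$ be the set of all finite products, including the identity. Its linear span is an algebra containing $\{u^\top g(u')\}g(u)u'^\top$ for all nonzero $u,u'$.

For fixed $u'$, the set of $u$ with $u^\top g(u')\ne0$ is dense, and the corresponding vectors $g(u)$ span $\mathbb R^q$. Indeed, if $w$ is orthogonal to all of them, letting $u\to w$ in $h(u)=(u-w)^\top g(u)$ gives $h(w)=0$. Thus $\mathcal S$ spans all $q\times q$ matrices.

Suppose every element of $\mathcal S$ has spectral radius at most one. Then $|\operatorname{tr}(QQ')|\le q$ for all $Q,Q'\in\mathcal S$. Letting $Q'$ range over a basis shows that $\mathcal S$ is bounded. As in Rota and Strang (1960), $\|x\|_*=\sup_{Q\in\mathcal S}\|Qx\|$ is a norm in which every element of $\mathcal S$ has operator norm at most one.

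Given a subspace $V$, successively choose a basis $u_1,\ldots,u_k$ of $V^\perp$ with $u_j^\top g(u_i)=0$ for $i<j$. The product $Q_{u_1}\cdots Q_{u_k}$ fixes $V$, and its range is orthogonal to every $u_j$. It is therefore a projection onto $V$.

Kakutani's (1939) theorem states that a real Banach space of dimension at least three is a Hilbert space if every closed subspace is the range of a projection of norm at most one. Consequently $\|x\|_*^2=x^\top G^{-1}x$ for some positive definite $G$.

A projection of norm one in an inner product space is orthogonal. Hence $g(u)$ is parallel to $Gu$, and so $g(u)=h(u)Gu/(u^\top Gu)$. Since $\nabla h=g$ almost everywhere, the locally Lipschitz function $h(u)/(u^\top Gu)^{1/2}$ has zero gradient almost everywhere on the connected set $\mathbb R^q\setminus\{0\}$. It is therefore constant, so $h$ is Euclidean, a contradiction. ∎

**Lemma 2.** *For each $u\ne0$ there are $c_0,C>0$ such that the following holds for all large $T$. Start from $\Lambda=x$ with $\|x\|\le c_0T$, and use $A_i=uu^\top$ for $T$ steps. If the martingale part accumulated during these steps stays within $T^{2/3}$ of zero, then the final state is within $CT^{2/3}$ of $Q_ux$.*

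*Proof.* The process $Q_u\Lambda$ has zero drift because $Q_ug(u)=0$, so it changes by $O(T^{2/3})$. The process $u^\top\Lambda$ has drift $-\kappa h(u)\operatorname{sgn}(u^\top\Lambda)$. For small $c_0$, it must therefore reach or cross zero. Each of its increments is $O(T^{2/3})$, and after its last visit or crossing the drift points toward zero. Its final value is thus $O(T^{2/3})$. The identity $\Lambda=Q_u\Lambda+g(u)u^\top\Lambda/h(u)$ completes the proof. ∎

We now prove (b).

**Step 1: The schedule.** By Lemma 1, choose $Q=Q_{u_k}\cdots Q_{u_1}$ with spectral radius $r>1$. By the Jordan form, $s_l=\|Q^l\|$ is of exact order $(l+1)^dr^l$ for some integer $d\ge0$.

Put $t_l=\lceil H\sqrt n\,s_l\rceil$, where the constant $H$ is chosen below. Let $m$ be the largest integer with $k\sum_{l<m}t_l\le n/2$. Then $m=O(\log n)$, and maximality gives $s_m\ge c\sqrt n/H$.

Use a fair coin for the first $n-k\sum_{l<m}t_l$ patients. Then run cycles $l=0,\ldots,m-1$, where cycle $l$ balances the scores $u_1^\top\xi,\ldots,u_k^\top\xi$ in turn, each for $t_l$ steps. Let $\Lambda^{(l)}$ be the state after $l$ cycles, so that $\Lambda^{(m)}=\Lambda_n$.

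**Step 2: The good event.** Let $w$ be a leading unit right singular vector of $Q^m$. At least $n/2$ patients are assigned by the fair coin. By the central limit theorem, there is $C_0$, independent of $H$, such that
$$\|\Lambda^{(0)}\|\le C_0\sqrt n,\qquad |w^\top\Lambda^{(0)}|\ge\sqrt n/C_0$$
with probability at least $1-\eta-o(1)$. By Doob's inequality, the martingale condition of Lemma 2 fails in some phase with probability at most $C\sum_lt_l^{-1/3}=O(n^{-1/6})$. Work on the event that all these conditions hold.

**Step 3: Amplification.** Suppose Lemma 2 applies throughout the first $l$ cycles. Then $\Lambda^{(j+1)}=Q\Lambda^{(j)}+O(t_j^{2/3})$ for $j<l$. Since $s_{l-1-j}\le Cr^{-j}s_l$ and $\sum_jr^{-j}s_j^{2/3}<\infty$,

$$\|\Lambda^{(l)}-Q^l\Lambda^{(0)}\|\le C\sum_{j<l}s_{l-1-j}t_j^{2/3}\le CH^{2/3}n^{1/3}s_l. \tag{A.10}$$

For large $n$, this gives $\|\Lambda^{(l)}\|\le(C_0+1)t_l/H$. If $H$ is large enough, Lemma 2 therefore applies to all $k$ phases of the next cycle. By induction, (A.10) holds for $l=m$. Hence
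$$\|\Lambda_n\|\ge s_m\{\sqrt n/C_0-O(n^{1/3})\}\ge cn.\qquad∎$$

### A.3 Proof of Theorem 3: precision with the linear coin

Put $\psi_i=\Gamma^{-1/2}\xi_i$ and $\Psi_t=\Gamma^{-1/2}\Lambda_t$. Let $P_i$ be the orthogonal projection onto the span of $\{\Gamma^{1/2}e_j:j\in I_i\}$. Since $E\psi\psi^\top=\mathrm{Id}$, rule (3.1) gives

$$E(\Psi_i\mid\mathcal F_{i-1})=(\mathrm{Id}-\alpha_iP_i)\Psi_{i-1},\qquad \alpha_i=\frac{\kappa}{R(1+\|P_i\Psi_{i-1}\|)}. \tag{A.11}$$

**Step 1: Stability.** By (A.11), the drift of $\|\Psi_i\|^2$ is $q-2\alpha_i\|P_i\Psi_{i-1}\|^2\le q$. Hence $E\|\Psi_n\|^2\le nq$.

Write $f(X)=u^\top\psi+f_\perp(X)$ with $E(\psi f_\perp)=0$. Because (3.1) is linear in $\psi_i$, the sum $\sum Z_if_\perp(X_i)$ is a martingale. Therefore
$$E\Big\{\sum_{i\le n}Z_if(X_i)\Big\}^2\le n\big\{\sqrt q\,\|u\|+(Ef_\perp^2)^{1/2}\big\}^2\le(q+1)nEf^2.$$
With $V_i=X_i^\top\beta^*+\varepsilon_i$, we have the identity

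$$\hat\tau_n-\tau=\frac{n\sum_{i\le n}Z_iV_i-\Delta_n\sum_{i\le n}V_i}{2n_0n_1}. \tag{A.12}$$

Taking $f=1$ and $f(X)=X^\top\beta^*$, and noting that $\sum Z_i\varepsilon_i$ is a martingale, proves (a).

**Step 2: Optimal precision.** Fix $H\ge1$. The process $\|\Psi_i\|^2+q(n-i)$, $i\le n$, is a nonnegative supermartingale, so
$$P\Big(\max_{i\le n}\|\Psi_i\|>H\sqrt n\Big)\le q/H^2.$$
Let $\mathcal G_i\in\mathcal F_{i-1}$ be the event that $I^*\subset I_j$ and $\|\Psi_{j-1}\|\le H\sqrt n$ for all $n-\ell_n<j\le i$. For $i>n-\ell_n$, on $\mathcal G_i$ we have $\alpha_i\ge\alpha:=\kappa/\{R(1+H\sqrt n)\}$.

Let $u$ be a unit vector in the span of $\{\Gamma^{1/2}e_j:j\in I^*\}$, and put $\zeta_i=u^\top\Psi_i$. For $n-\ell_n<i\le n$, (A.11) gives
$$E(\zeta_i^2;\mathcal G_i)\le(1-2\alpha)E(\zeta_{i-1}^2;\mathcal G_{i-1})+1.$$
It follows that
$$E(\zeta_n^2;\mathcal G_n)\le nq\,e^{-2\alpha\ell_n}+1/(2\alpha)=o(n).$$
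Since $\liminf_nP(\mathcal G_n)\ge1-q/H^2$ and $H$ is arbitrary, $\zeta_n=o_p(\sqrt n)$. Thus $\Delta_n$ and $\sum Z_iX_i^\top\beta^*$ are both $o_p(\sqrt n)$. By (A.12),
$$\sqrt n(\hat\tau_n-\tau)=2n^{-1/2}\sum_{i\le n}Z_i\varepsilon_i+o_p(1),$$
and the martingale central limit theorem proves (b). ∎
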